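# Clustering Without Candidate Centers Gets Harder with Many Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous clustering, centers may be placed anywhere in the ambient space. Restricting them to input points loses a factor of at most 2 for $k$-median, 4 for $k$-means, and $2^z$ for $z$-th powers of distances. Cohen-Addad, Karthik and Lee (SODA '21) showed that these factors are the approximation thresholds for constant $k$. They are also the best published lower bounds for unbounded $k$.

We show that the problems become strictly harder when $k$ grows.

- For stochastic matrices with a fixed number of columns under the $\ell_\infty$-metric, it is NP-hard to approximate continuous $k$-median within $2+\delta$ and continuous $k$-means within $4+\delta$, for an absolute constant $\delta>0$. This uses the Unique Games Conjecture, a proof of which was recently announced.
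- In $\ell_\infty$ itself, for every constant $C$ and all sufficiently large $z$, it is NP-hard under randomized reductions to approximate the $z$-th power objective within $C\cdot 2^z$.

Consequently, continuous $k$-median and $k$-means admit strictly better approximations in FPT time than in polynomial time. For $k$-median with candidate centers, the two thresholds were recently shown to coincide.

## 1 Introduction

Given points in a metric space, the $(k,z)$-clustering problem asks for $k$ centers that minimize the sum of the $z$-th powers of the distances from the points to their nearest centers. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. In the *discrete* version the input lists the allowed centers. In the *continuous* version every point of the space is allowed.

Discrete $k$-median is now well understood. A reduction from covering problems gives hardness $1+2/e$ [GK99], and a matching polynomial-time algorithm has been announced [Ope26a]. Under Gap-ETH, the same constant is the threshold for FPT algorithms, which run in time $f(k)\cdot\mathrm{poly}(n)$ [CGK+19].

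The continuous version has a different source of hardness. Cohen-Addad, Karthik and Lee [CKL21] used graph coloring to hide good centers in $\ell_\infty$, obtaining the factors $2-\varepsilon$ and $4-\varepsilon$ already for $k=4$. Their proof gives $2^z-\varepsilon$ for general $z$. This is tight for constant $k$, since moving each optimal center to its nearest input point at most doubles every distance.

For unbounded $k$, Chakrabarty, Negahbani and Sarkar [CNS22] asked whether the loss of $2^z$ simply multiplies the discrete hardness, and showed that for facility location it does not. We ask whether the two sources of hardness can be combined at all in a normed space.

> *Is there a normed space in which clustering with many centers is harder to approximate than clustering with a constant number of centers is in any metric space?*

**Technical Barriers.** The first barrier is that hiding is wasteful. A coloring reduction replaces one center by at least two hidden centers at distance 1, and a single input point can stand in for both at distance 2. An algorithm therefore effectively has twice the budget. Moreover, in the usual covering instances, an input point serves at distance 2 everything that shares a set with it. A maximal packing of input points then achieves factor 2 without any extra budget.

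The second barrier is geometric. Pairwise intersecting balls in $\ell_\infty$ always have a common point, so every lower bound on the distances to a center comes from pairs of input points. This leaves room for many unintended centers.

### 1.1 Our Results

We answer the question affirmatively.

| | Continuous $k$-median | Continuous $k$-means | Large $z$ |
|---|---|---|---|
| Threshold for constant $k\ge4$, and previous hardness [CKL21] | $2$ | $4$ | $2^z$ |
| Hardness in this paper | $\mathbf{2+\delta}$ | $\mathbf{4+\delta}$ | $\boldsymbol{\omega(2^z)}$ |

For comparison, running the discrete algorithms of [Ope26a, ACC+26] with the input points as candidates gives factors of about $3.48$ and $19.6$.

#### 1.1.1 Inapproximability of $k$-median and $k$-means

Let $Z_t^d$ be the space of real $d\times t$ matrices whose rows sum to zero, with the entrywise $\ell_\infty$ norm.

**Theorem 1.1** (Informal statement of Theorem 4.1)**.** *Assume the Unique Games Conjecture. There are constants $t$ and $\delta>0$ such that, given $k$ and $n$ points of $Z_t^d$ with $d=\mathrm{poly}(n)$, it is NP-hard to approximate continuous $k$-median within $2+\delta$ and continuous $k$-means within $4+\delta$. This holds even if $(1+\delta)k$ centers may be opened.*

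The recent proof of the conjecture in [Ope26b] removes the assumption. All matrices in our construction have bounded entries, so scaling and translating gives the same theorem for row-stochastic matrices.

The factors $2+\varepsilon$ and $4+\varepsilon$ are achievable in FPT time (Fact 4.3). Theorem 1.1 therefore separates FPT from polynomial-time approximability. Our $\delta$ is very small, and we have not tried to optimize it.

To overcome the first barrier, we introduce a covering problem with three levels of clients. In it, about $N$ hidden facilities do better than any $2N$ clients used as centers. Roughly, the third level consumes $N$ centers, the first consumes another $N$, and the second pushes the total past $2N$.

To overcome the second, we use one row of the matrix to bound the *average* distance from a center to many points. The minimax theorem then shows that every center is, up to a small error, no better than a suitable random client.

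#### 1.1.2 Inapproximability in $\ell_\infty$ for Large Powers

For large $z$ the row constraints are unnecessary, and the improvement is by an unbounded factor.

**Theorem 1.2** (Informal statement of Theorem 5.1)**.** *For every $C$ there is $z_0$ such that, for every integer $z\ge z_0$, continuous $(k,z)$-clustering in $\ell_\infty$ is NP-hard under randomized reductions to approximate within $C\cdot2^z$.*

The proof combines two tools that [CKL21] use separately, namely coloring and set systems of large girth. We leave open whether $2^z$ can be exceeded in unconstrained $\ell_\infty$ for $z\in\{1,2\}$.

### 1.2 Organization of the Paper

Section 2 states the hardness results that we use. Section 3 treats the covering problem. Sections 4 and 5 prove Theorems 1.1 and 1.2.

## 2 Preliminaries

**Clustering Objectives.** For a weighted point set $\mathcal P$ and a set $\mathcal C$ of centers, let
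$$\mathrm{cost}_z(\mathcal C)=\sum_{p\in\mathcal P}\mathrm{weight}(p)\cdot\min_{c\in\mathcal C}\|p-c\|_\infty^z .$$
After scaling, our weights are polynomially bounded integers, so they can be replaced by repeated points.

**Hard Problems.** We view the next three theorems as reductions from 3SAT. When we use several of them, we apply them to the same, sufficiently large, formula.

**Theorem 2.1.** *Let $q=4$ ([KMS18] and the work it completes; see [CKL21, Section 5]), or let $q=2$ and assume the Unique Games Conjecture [BK09]. For every $\varepsilon>0$, given a graph $(V,E)$, it is NP-hard to distinguish:*

- ***Completeness:*** *Some $q$ disjoint independent sets cover at least $(1-\varepsilon)|V|$ vertices.*
- ***Soundness:*** *Every independent set has at most $\varepsilon|V|$ vertices.*

**Theorem 2.2** ([FGL+96, Raz98, Fei98])**.** *There is a constant $\Delta$ such that, given a graph of maximum degree at most $\Delta$ whose vertices are partitioned into $n_1$ parts of bounded size, it is NP-hard to distinguish:*

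- ***Completeness:*** *Some independent set has exactly one vertex in each part.*
- ***Soundness:*** *Every independent set has at most $n_1/8$ vertices.*

This is the FGLSS graph of bounded-degree Label Cover with soundness $1/8$. Each part lists the satisfying assignments of one constraint, and edges join inconsistent assignments.

**Theorem 2.3** ([DGKR05]; for the degree bound see [GL15, Theorem 5])**.** *For all $M\ge3$ and $\varepsilon>0$, given an $M$-uniform hypergraph of maximum degree $O_{M,\varepsilon}(1)$ on a vertex set $U$, it is NP-hard to distinguish:*

- ***Completeness:*** *There is a vertex cover of size at most $(1+\varepsilon)|U|/(M-1)$.*
- ***Soundness:*** *Every independent set has at most $\varepsilon|U|$ vertices.*

We need a version with a perfect matching and, in Section 5, large girth. The girth comes from the random lifting of [GL15, CKL21].

**Lemma 2.4.** *Let $0<\xi\le1/20$ and $M\ge8/\xi$. Given an $M$-uniform hypergraph of bounded degree whose vertices are partitioned into $n$ hyperedges, called blocks, it is NP-hard to distinguish:*

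- ***Completeness:*** *There is a vertex cover of size at most $(1+\xi)n$.*
- ***Soundness:*** *Every independent set has at most $\xi Mn$ vertices.*

*Under randomized reductions, the degree bound can be replaced by the promise that there are $O_{M,\xi}(n)$ hyperedges and the incidence graph has girth greater than 12.*

*Proof.* Apply Theorem 2.3 with $\varepsilon=\xi/8$, and take a maximal matching, say of size $n$. The unmatched vertices are independent. If there are more than $\xi|U|/4$ of them, we are in the completeness case and output a single hyperedge. Otherwise we output the hypergraph induced on the matched vertices. Then $|U|\le Mn/(1-\xi/4)$, and both bounds follow, using
$$\frac{1+\xi/8}{(1-\xi/8)(1-\xi/4)}\le1+\xi .$$

For the last statement, we first lift the hypergraph. Replace each vertex by a cloud of $B=|U|^2$ vertices. Replace each hyperedge by $aB$ independent random copies, where $a=\lceil16M\varepsilon^{-M}\rceil$. Each copy picks a uniform vertex from each of its $M$ clouds. Vertex covers lift to covers of the same relative size.

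Fix an original hyperedge and a subset of size at least $\varepsilon B$ in each of its clouds. By the Chernoff bound, at least $8MB$ copies lie inside these subsets, except with probability $e^{-2MB}$. With high probability this holds for all $O(|U|)2^{MB}$ choices.

The expected number of incidence cycles through $l\le6$ hyperedges is $O(|U|)\cdot B^l(aB)^lB^{-2l}=O(|U|)$. So with high probability there are fewer than $B$ such cycles. Delete one hyperedge from each.

A set of relative size greater than $2\varepsilon$ has at least $\varepsilon B$ vertices in each of more than $\varepsilon|U|$ clouds. In the soundness case it therefore contains a surviving hyperedge. Since $2\varepsilon=\xi/4$, the first paragraph applies to the lifted hypergraph. ∎

**Fact 2.5.** *If independent sets in a graph or hypergraph have size at most $\alpha$, then every vertex set $U'$ contains at least $|U'|-\alpha$ edges.*

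Indeed, deleting one vertex from each edge inside $U'$ leaves an independent set.

## 3 Hardness of Layered Coverage

An instance of *Layered Coverage* has a set $\Omega$ of facilities and a set $J$ of clients. Each client $j$ has a nonempty set $F_j\subseteq\Omega$, a level $\ell(j)\in\{1,2,3\}$ and a weight $w_j\in(0,1]$. Level 1 consists of one client $\hat\imath$ for each $i\in\Omega$, with $F_{\hat\imath}=\{i\}$.

A client $s$ *covers* $j$ if $F_s\cap F_j\ne\emptyset$ and $\ell(s)\le\ell(j)$. For $Y\subseteq\Omega$, let $\mathrm{miss}(Y)$ be the total weight of the clients $j$ with $F_j\cap Y=\emptyset$. For $S\subseteq J$, let $\mathrm{unc}(S)$ be the total weight of the clients covered by no member of $S$.

**Theorem 3.1.** *There are constants $\beta\in(0,1/100]$ and $D$ such that, given an instance and numbers $N$ and $W\le|J|$, it is NP-hard to distinguish:*

- ***Completeness:*** *Some $Y\subseteq\Omega$ has $|Y|\le(1+\beta)N$ and $\mathrm{miss}(Y)\le W$.*
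- ***Soundness:*** *Every $S\subseteq J$ has $|S|+\mathrm{unc}(S)\ge W+(2+10\beta)N$.*

*Moreover, $|J|\le DN$, each $F_j$ meets the sets of at most $D$ clients, and the weights are fixed rational constants.*

*Proof.* Take a graph $G$ on $V_1$ with $n_1$ parts from Theorem 2.2. Put $\beta=1/(100\Delta)$ and $M=800\Delta$. Take a bounded-degree hypergraph $H$ on $V_2$ with $n_2$ blocks from Lemma 2.4, with $\xi=\beta$. Let $N=n_1n_2$.

**Construction.** Let $\Omega=V_1\times V_2$. Split each block into four *quarters* of size $M/4$. An *atom* is a set $\{v\}\times T$, where $v\in V_1$ and $T$ is a quarter. The three levels are as follows.

1. Every singleton is a client of weight $w^{(1)}=1-\frac1M-\frac{\Delta-1}{4\Delta}$.
2. For each quarter $T$, there is a client $\{v,v'\}\times T$ for each edge $vv'$ of $G$, and there are $\Delta-\deg(v)$ clients $\{v\}\times T$ for each $v\in V_1$. These have weight $\frac1{4\Delta}$. Each atom lies in exactly $\Delta$ of them.
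3. For each part $A$ of $G$ and each hyperedge $e$ of $H$, there is a client $A\times e$ of weight $\frac1M$.

The sets have bounded size, each facility lies in a bounded number of them, and $|\Omega|=O(N)$. This gives the constant $D$. Let $W_0$ be the total weight of levels 1 and 2, and put
$$W=W_0-N\Big(w^{(1)}+\frac14\Big)=W_0-N\Big(1-\frac1M+\frac1{4\Delta}\Big).$$

**Completeness.** Let $I$ be the independent set of $G$, let $C$ be the vertex cover of $H$, and put $Y=I\times C$. Then $|Y|\le(1+\beta)N$, and $Y$ meets every set of level 3.

Since $C$ meets every block, $Y$ meets at least $N$ singletons, and $C$ meets at least $n_2$ quarters. For each such quarter, $Y$ meets $\Delta n_1$ clients of level 2, because $I$ is independent. Hence $\mathrm{miss}(Y)\le W$.

**Soundness.** Let $S$ contain $x_1,x_2,x_3$ clients of the three levels.

For a quarter $T$, let $X_T$ consist of the vertices $v$ whose atom $\{v\}\times T$ meets a member of $S$ of level 1 or 2. Then $\sum_T|X_T|\le x_1+2x_2$. By Fact 2.5, the number of covered level-2 clients belonging to $T$ is at most $\Delta|X_T|-(|X_T|-n_1/8)$. There are $4n_2$ quarters, so the covered weight in levels 1 and 2 is at most
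$$w^{(1)}x_1+\frac{(\Delta-1)(x_1+2x_2)+N/2}{4\Delta}\le\Big(1-\frac1M\Big)x_1+\frac{x_2}2+\frac N{8\Delta}.\tag{1}$$

Next, partition $\Omega$ into the $MN$ *columns* $A\times\{u\}$, where $A$ is a part and $u\in V_2$. Clients of the three levels meet at most $1$, $M/2$ and $M$ columns, respectively. For each part $A$, apply Fact 2.5 to the set of $u$ whose column $A\times\{u\}$ meets no member of $S$. Every hyperedge $e$ inside this set gives an uncovered client $A\times e$. So the uncovered weight in level 3 is at least
$$(1-\beta)N-\frac{x_1}M-\frac{x_2}2-x_3.\tag{2}$$

Combining (1) and (2),
$$|S|+\mathrm{unc}(S)\ge W_0+N\Big(1-\beta-\frac1{8\Delta}\Big)=W+N\Big(2+\frac1{8\Delta}-\beta-\frac1M\Big).$$
The last bracket is at least $2+10\beta$. ∎

## 4 Inapproximability of Continuous $k$-median and $k$-means

**Theorem 4.1.** *Assume the Unique Games Conjecture. For every positive integer $z$ there are $t$ and $\delta>0$ such that, given $\mathcal P\subset Z_t^d$ and numbers $k$ and $\Lambda$, it is NP-hard to distinguish:*

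- ***Completeness:*** *Some $k$ centers in $Z_t^d$ have $\mathrm{cost}_z$ at most $\Lambda$.*
- ***Soundness:*** *Every set of at most $(1+\delta)k$ centers in $Z_t^d$ has $\mathrm{cost}_z$ at least $(2^z+\delta)\Lambda$.*

*Proof.* Take an instance from Theorem 3.1. In this proof, $O(\cdot)$ hides constants that depend only on $z$. We fix the following constants in order:

- a rational $\eta\le1/8$, small in terms of $\beta$, $D$ and $z$;
- $L=\lceil8D/\beta\rceil$ and $K=(D+L+1)^2$;
- $m=\lceil7K/\eta^4\rceil$ and $t=4m$;
- $\varepsilon>0$, small in terms of all of the above.

Take a graph $(V,E)$ from Theorem 2.1 with $q=2$ and this $\varepsilon$. Let $k=\lfloor(2+3\beta)N\rfloor$.

Give client $j$ the *penalty* $\kappa_j=\eta^{4-\ell(j)}$. Let $\pi(s,j)=0$ if $s$ covers $j$, and $\pi(s,j)=\kappa_j$ otherwise. If $F_s$ meets $F_j$ but $s$ does not cover $j$, then $\ell(s)>\ell(j)$. Hence
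$$F_s\cap F_j\neq\emptyset\quad\Longrightarrow\quad\pi(s,j)\le\eta\kappa_s.\tag{3}$$

Partition each level into *groups* of size at most $L$, using at most $|J|/L+3\le\beta N/4$ groups in all. Let $\Gamma$ be the graph on $J$ that joins two clients if their sets meet or they lie in the same group. Balls of radius 2 in $\Gamma$ have at most $K$ vertices.

**Construction.** Let $X=V\times V$. A *quad* is a tuple
$$(x_1,x_2,x_3,x_4)=\big((u,a),(u,a'),(v,b),(v,b')\big),\qquad uv,\ aa',\ bb'\in E.$$
For every $s\in J$ and $x\in X$ we create a matrix $p(s,x)$ of weight $w_s/(\kappa_s|X|)$. The total weight is $\mu=\sum_sw_s/\kappa_s\le DN/\eta^3$. The matrices have two kinds of rows.

*Locality rows.* There is one for each $j\in J$. In $p(s,x)$ it equals $(\phi,-\phi,0,\dots,0)$, where $\phi=2\min\{\mathrm{dist}_\Gamma(j,s),3\}$.

*Test rows.* There is one for each tuple $\mathbf j=(j_1,\dots,j_m)\in J^m$ and each quad $(x_1,\dots,x_4)$. Define
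$$\tau(\mathbf j)=\min_{s\in J}\frac1m\sum_{r=1}^m\pi(s,j_r).$$
For each $s$, scale down the vector $(\pi(s,j_r))_r$ to obtain numbers $y_r(s)$ with
$$0\le y_r(s)\le\pi(s,j_r),\qquad\frac1m\sum_{r=1}^m y_r(s)=\tau(\mathbf j).\tag{4}$$
The row consists of $m$ *cells* of four entries each. Let
$$\mathbf b_1=(2,0,-1,-1),\quad\mathbf b_2=(0,2,-1,-1),\quad\mathbf b_3=(-1,-1,2,0),\quad\mathbf b_4=(-1,-1,0,2).$$
If $s=j_r$ and $x=x_h$, we call $p(s,x)$ *special* in cell $r$, and its cell $r$ is $\mathbf b_h$. Otherwise its cell $r$ is $-y_r(s)\mathbf 1$, where $\mathbf 1=(1,1,1,1)$.

Each client covers itself, so $y_r(j_r)=0$. Thus cell $r$ of $p(s,x)$ always has mean $-y_r(s)$, and by (4) the row has mean $-\tau(\mathbf j)$ in every point. The points therefore lie in a translate of $Z_t^d$, with $d$ polynomial. We work in this translate, so a center is any matrix with these row means.

**Completeness.** Let $Y$ be the set from Theorem 3.1. Let $\chi$ be a proper 2-coloring of all but an $\varepsilon$ fraction of $V$. We define two kinds of centers, and the points that each one serves.

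The clients served by one center will form a clique in $\Gamma$. In a locality row their values of $\phi$ therefore differ by at most 2, and the center uses the midpoint, at distance at most 1. It remains to define the test row for a tuple $\mathbf j$ and a quad as above.

*Main centers.* For each $i\in Y$ and each color $\sigma$, one center serves the points $p(s,x)$ such that $i\in F_s$ and the first coordinate of $x$ has color $\sigma$. Its cell $r$ is
$$\begin{cases}-y_r(\hat\imath)\mathbf 1&\text{if } i\notin F_{j_r},\\(1,1,-1,-1)&\text{if }i\in F_{j_r}\text{ and }\chi(u)=\sigma,\\(-1,-1,1,1)&\text{otherwise.}\end{cases}$$
If $i\in F_{j_r}$, then $\hat\imath$ covers $j_r$ and $y_r(\hat\imath)=0$. So cell $r$ always has mean $-y_r(\hat\imath)$, and the row has the required mean.

Let $p(s,x)$ be a served point. We compare it with the center in cell $r$.

- If $i\notin F_{j_r}$, the point is not special, and the cells differ by at most $\eta$.
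- If $i\in F_{j_r}$ and the point is not special, they differ by at most $1+y_r(s)\le1+\eta\kappa_s$, by (3).
- If the point is special with $x=x_h$, then $h\in\{1,2\}$ when $\chi(u)=\sigma$, and $h\in\{3,4\}$ otherwise. In both cases the cells differ by exactly 1.

So $p(s,x)$ is served at distance at most $1+\eta\kappa_s$.

*Reserve centers.* For each group and each ordered pair of colors, one center serves the points $p(s,x)$ such that $s$ is in the group and $x$ has that pair of colors. Fix a member $s_0$ of the group, and let $\kappa$ be the common penalty of its members. At most one member of a quad has the given pair of colors.

If $j_r$ is outside the group, or no member of the quad has these colors, let cell $r$ be $-y_r(s_0)\mathbf 1$. No served point is special in this cell, so the difference is at most $\eta$.

Otherwise, let $x_h$ be the member with these colors. Put $1-\kappa/2$ in position $h$, and put
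$$-\tfrac13\big(1-\kappa/2+4y_r(s_0)\big)\in[-1,0]$$
in the other three positions. The cell again has mean $-y_r(s_0)$, so the row has the required mean. A served point has an entry in $\{2\}\cup[-\kappa,0]$ in position $h$, and entries in $[-1,0]$ elsewhere. So it is served at distance at most $1+\kappa/2$.

We have used at most $2|Y|+\beta N\le(2+3\beta)N$ centers, hence at most $k$. We use a main center for $s$ when $F_s$ meets $Y$, and a reserve center otherwise. The points whose $x$ has an uncolored coordinate have total weight at most $2\varepsilon\mu$, and they are within distance 6 of every center. Since
$$(1+\eta\kappa_s)^z=1+O(\eta\kappa_s)\quad\text{and}\quad(1+\kappa_s/2)^z=1+z\kappa_s/2+O(\eta\kappa_s),$$
the cost is at most $\mu+zW/2+O(\eta DN+\varepsilon\mu)$. For our choice of $\eta$ and $\varepsilon$, this is at most
$$\Lambda:=\mu+\frac{zW}2+\frac{\beta N}2 .$$

**Soundness.** Every subset of $X$ of density greater than $2\varepsilon$ contains a quad. Indeed, more than $\varepsilon|V|$ first coordinates each occur with more than $\varepsilon|V|$ second coordinates. Choose an edge $uv$ among these first coordinates. Then choose an edge among the second coordinates of $u$, and one among those of $v$.

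The following claim says that no center is much better than a random client.

**Claim 4.2.** *For every center $c$ there are $J_c\subseteq J$ with $|J_c|\le K$, and $X_c\subseteq X$ of density at most $2\varepsilon K^m$, such that:*

1. *$\|c-p(j,x)\|_\infty\ge3$ for all $j\notin J_c$ and all $x\in X$.*
2. *For every $x\notin X_c$ there is a distribution $\lambda_{c,x}$ on $J$ such that, for all $j\in J$,*
$$\|c-p(j,x)\|_\infty\ge2+\mathbb E_{s\sim\lambda_{c,x}}\pi(s,j)-\eta^4 .$$

*Proof.* Let $J_c$ consist of the clients that have a point at distance less than 3 from $c$. By the locality rows, any two of them are within distance 2 in $\Gamma$. Hence $|J_c|\le K$, and part 1 holds.

Fix $\mathbf j\in J_c^m$ and a quad. In the corresponding test row, $p(j_r,x_h)$ has the entry 2 in position $h$ of cell $r$. As $(r,h)$ varies, these positions exhaust the row, and the entries of $c$ in this row have mean $-\tau(\mathbf j)$. Therefore
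$$\frac1{4m}\sum_{h=1}^4\sum_{r=1}^m\|c-p(j_r,x_h)\|_\infty\ge2+\tau(\mathbf j).$$
It follows that the set of $x$ violating
$$\frac1m\sum_{r=1}^m\|c-p(j_r,x)\|_\infty\ge2+\tau(\mathbf j)\tag{5}$$
contains no quad, and so has density at most $2\varepsilon$. Let $X_c$ be the union of these sets over all $\mathbf j\in J_c^m$.

Fix $x\notin X_c$. For $j\notin J_c$, the inequality in part 2 holds for every distribution. In particular, we may assume $J_c\ne\emptyset$. For $j\in J_c$ and $s\in J$, put
$$\Phi(j,s)=\|c-p(j,x)\|_\infty-2-\pi(s,j).$$
The point set has diameter at most 6, so $|\Phi|\le7$. Inequality (5) says that $\max_s\frac1m\sum_r\Phi(j_r,s)\ge0$ for every $\mathbf j\in J_c^m$.

Every distribution $\nu$ on $J_c$ is within $K/m$ in $\ell_1$ of the empirical distribution of such a tuple. Hence
$$\max_s\ \mathbb E_{j\sim\nu}\Phi(j,s)\ge-7K/m\ge-\eta^4 .$$
The minimax theorem now gives $\lambda_{c,x}$. ∎

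Let $\mathcal C$ be a set of at most $(1+\beta)k\le(2+6\beta)N$ centers, and fix $x\in X$. For each $c\in\mathcal C$ with $x\notin X_c$, draw a client from $\lambda_{c,x}$. Let $S$ be the set of drawn clients, and let $q_j$ be the probability that no member of $S$ covers $j$. By Theorem 3.1,
$$\sum_jw_jq_j=\mathbb E\,\mathrm{unc}(S)\ge W+4\beta N.$$

Let $B_x$ be the union of the sets $J_c$ over those $c\in\mathcal C$ with $x\in X_c$. For $j\notin B_x$, every $c\in\mathcal C$ satisfies
$$\|c-p(j,x)\|_\infty\ge2+\kappa_j(q_j-\eta).$$
If $x\in X_c$, this follows from part 1 of the claim. Otherwise it follows from part 2, because the client drawn for $c$ fails to cover $j$ with probability at least $q_j$, and $\eta^4\le\eta\kappa_j$.

The average of $|B_x|$ over $x$ is at most $6\varepsilon K^{m+1}N$. By convexity, $(2+a)^z\ge2^z(1+za/2)$ for $a\ge-2$. Summing over $j$ with weights $w_j/\kappa_j$ and averaging over $x$, we obtain
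$$2^{-z}\,\mathrm{cost}_z(\mathcal C)\ \ge\ \mu+\frac z2(W+4\beta N)-O\Big(\eta DN+\frac{\varepsilon K^{m+1}N}{\eta^3}\Big)\ \ge\ \Lambda+\beta N .$$
Finally, $\Lambda=O(DN/\eta^3)$, so $\beta N/\Lambda$ is bounded below by a positive constant. ∎

### 4.1 Approximability

For comparison, we recall a folklore consequence of sampling (see also [CGK+19, GJK20]).

**Fact 4.3.** *For $z\in\{1,2\}$ and in every metric space, continuous $(k,z)$-clustering has a randomized $(2^z+\varepsilon)$-approximation running in time $f(k,\varepsilon)\cdot\mathrm{poly}(n)$.*

*Proof.* The sampling procedure of [Che09] looks only at $\mathcal P$ and returns a weighted subset of size $\mathrm{poly}(k,\log n,1/\varepsilon)$. With high probability it preserves, within $1\pm\varepsilon$, the costs of any fixed family of $n^{O(k)}$ solutions. Apply this to the $k$-subsets of $\mathcal P$ together with a continuous optimum.

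Moving each optimal center to its nearest sampled point increases the cost on the sample by a factor of at most $2^z$. So it suffices to enumerate the $k$-subsets of the sample and rescale $\varepsilon$. This takes FPT time, since $(\log n)^{O(k)}\le k^{O(k)}n$. ∎

## 5 Inapproximability in the $\ell_\infty$-metric for Large Powers

For large $z$, a small fraction of badly served points dominates the cost. We can then leave the main centers unhidden, which avoids doubling the budget, and hide only the reserve centers.

**Theorem 5.1.** *For every integer $g\ge2$ there is $z_0$ such that the following holds for every integer $z\ge z_0$. Given points in $\ell_\infty$ and numbers $k$ and $\Lambda$, it is NP-hard under randomized reductions to distinguish:*

- ***Completeness:*** *Some $k$ centers have $\mathrm{cost}_z$ at most $\Lambda$.*
- ***Soundness:*** *Every set of $k$ centers has $\mathrm{cost}_z$ at least $\frac{\sqrt g}{10}\,2^z\Lambda$.*

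*Proof.* Put $\xi=1/(20g)$, $M=160g$ and $L=80g$. Take a hypergraph of girth greater than 12 from Lemma 2.4, and split each block into $g$ equal pieces. Let $H$ consist of $L$ disjoint copies of this hypergraph. Say $H$ has $n$ blocks and at most $D'n$ hyperedges, where $D'$ depends only on $g$.

In the $l$-th copy, the *core* of a block is the block without its piece number $l\bmod g$. The $L$ cores that come from one original block form a *group*.

Choose a rational $R$ with $g\le(R/2)^z\le2g$. For large $z$ we have $2<R\le2.2$. Take a graph $(V,E)$ from Theorem 2.1 with $q=4$ and $\varepsilon=\min\{L^{-2},(2/13)^z\}$. Let $k=\lfloor(1+2\xi)n\rfloor$ and $\Lambda=5n2^z$.

**Construction.** Each hyperedge $e$ of $H$ is a point of weight $(2/3)^z/D'$. For each core $a$ and each $v\in V$, there is a *core point* $(a,v)$ of weight $1/|V|$. We join the points by the following links.

| Link | Condition | Length |
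|---|---|---|
| $(a,u)$ to $(a,v)$ | $u\ne v$ | $4$ |
| $(a,u)$ to $(a',v)$ | $a\ne a'$ lie in one group, and $uv\notin E$ | $2R$ |
| $(a,u)$ to $e$ | $a\cap e\ne\emptyset$ | $5$ |
| $e$ to $e'$ | $e\ne e'$ and $e\cap e'\ne\emptyset$ | $6$ |

Take the shortest-path metric truncated at 13, and embed it isometrically in $\ell_\infty$ by the Fréchet embedding.

**Completeness.** Recall that pairwise intersecting balls in $\ell_\infty$ have a common point. For each vertex $i$ of the cover, there is therefore a center within 3 of all hyperedges containing $i$, and within 2 of all points of the core containing $i$, if there is one. For each group and each of the four independent sets, there is a center within $R$ of all $(a,v)$ with $a$ in the group and $v$ in the set. This uses at most $(1+\xi)n+4n/L=(1+2\xi)n$ centers.

Use the same cover in every copy. It meets every block, so it misses at most a $1/g$ fraction of the cores. The cost is at most
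$$n(2/3)^z3^z+n2^z+\frac ngR^z+\varepsilon n13^z\le5n2^z .$$

**Soundness.** Say that a center *serves* a hyperedge if their distance is less than $6.4$, and serves a core point if their distance is less than $R+2\le4.2$.

**Claim 5.2.** *For every center $c$, some set $T_c$ of at most $M$ vertices meets all hyperedges served by $c$. If $c$ serves a core point, we may take $|T_c|\le(1-1/g)M$.*

*Proof.* Two served hyperedges are at distance less than $12.8$, whereas three or more links between them have total length at least 14. So they intersect, or they both meet one hyperedge or one core. Each core lies in a hyperedge, so they are within distance 4 in the incidence graph.

Since the girth exceeds 12, the ball of radius 4 around one served hyperedge induces a tree, and this tree preserves the distances between served hyperedges. Take a farthest pair of them. Its midpoint is within half their distance of every served hyperedge. The midpoint is thus either a vertex contained in all of them or a hyperedge meeting all of them. This gives $T_c$.

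Suppose now that $c$ serves $(a,v)$. Every served hyperedge is at distance less than $10.6$ from $(a,v)$, so it meets a core in the group of $a$. By the first paragraph, the served hyperedges lie in one copy. That copy contains only one core of the group, and we take it as $T_c$. ∎

**Claim 5.3.** *The core points served by one center have total weight at most 2.*

*Proof.* These points are at pairwise distance less than $2R+4<10$, so their cores lie in one group. Let $a\ne a'$ be in this group and let $uv\in E$. A path from $(a,u)$ to $(a',v)$ has at least two links and must change cores, so its length is at least $2R+4$.

Hence the vertices $v$ for which both $(a,v)$ and $(a',v)$ are served form an independent set. By inclusion–exclusion, the served weight is at most $1+\binom L2\varepsilon\le2$. ∎

Consider any $k$ centers. If at most $n/4$ of them serve core points, then by Claim 5.3 the unserved core points have weight at least $n/2$. Since $R+2\ge4\sqrt{R/2}$, the cost is at least
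$$\frac n2(R+2)^z\ge\frac n2\,4^z\sqrt g=\frac{\sqrt g}{10}\,2^z\Lambda .$$

Otherwise, by Claim 5.2, the union of the sets $T_c$ has size at most
$$M\Big(k-\frac n{4g}\Big)\le(1-3\xi)Mn .$$
Independent sets of $H$ have size at most $\xi Mn$. So by Fact 2.5, at least $2\xi Mn=16n$ hyperedges avoid this union and are not served. They cost at least
$$\frac{16n}{D'}\Big(\frac23\cdot6.4\Big)^z=\frac{16n}{D'}\Big(\frac{16}{15}\Big)^z4^z .$$
As $D'$ does not depend on $z$, this exceeds $\frac n24^z\sqrt g$ for all sufficiently large $z$. ∎
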